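# Incentivizing Early Arrival Beyond 0-1 Games: Solvability Is EXP-Complete and No Online Mechanism Is Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

When parties join a collaboration one at a time, the value they create often has to be shared immediately and irrevocably. A monotone game is *solvable* if this can be done so that nobody gains by arriving later and everybody receives her Shapley value on average over arrival orders. Ge et al. (2024) characterized the solvable 0-1 games by one forbidden pattern and gave a single online mechanism that solves all of them. We show that neither result extends to general monotone games. Deciding solvability of a game given by a circuit is EXP-complete. Certifying unsolvability can require exponentially many coalition values. There are doubly exponentially many solvable games of which any online mechanism solves at most one. All three results hold for superadditive games. The proofs embed linear programs in games, with one step that parallels the time-aware reward cumulation of Chen et al. (2025).

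## 1 Introduction

Data consortia and young firms grow one member at a time, and nobody knows which arrival will be the last. Rewards must therefore be handed out along the way. Paying each newcomer her marginal contribution is fair on average, since it yields the Shapley value [1]. However, a party whose contribution complements those of others will then prefer to wait for them.

Ge et al. [2] asked when irrevocable rewards can be both Shapley-fair and free of incentives to wait. For games with values in $\{0,1\}$ they gave a full answer. Such a game is unsolvable exactly when a party who is worthless alone is the only indispensable member of some winning coalition. Moreover, their mechanism is *complete*: it solves every solvable 0-1 game while seeing only the parties who have arrived. For general monotone games they obtained a sufficient condition by decomposition into 0-1 games. Most valuations, such as accuracy or revenue, are not 0-1, and to our knowledge two questions have remained open. **Do the solvable monotone games have a comparable characterization? Is there an online mechanism that solves all of them?**

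We answer both in the negative. Solvability is EXP-complete (Theorem 6.2), it has no small forbidden patterns (Theorem 6.3), and no online mechanism is complete (Theorem 6.4), even for four parties (Proposition 7.1).

The main step is to build, from an exponentially large linear system, a game that is solvable exactly when the system is feasible. There are two difficulties.

The first is to *extract a feasible point from an arbitrary reward rule*, which may depend on the entire arrival history. We track a party's expected shortfall below a target reward and show that fairness carries it from small coalitions to large ones.

The second is to *turn a feasible point into rewards under which waiting never pays*. Here our rule parallels the reward cumulation of Chen et al. [3]. They treat each stage of a collaboration as a separate game among the parties present and cumulate rewards over the stages, so that arriving earlier can only add to what a party collects. We cumulate by a running maximum in place of their weighted sum. This keeps the incentive and repairs a shortfall at the lowest possible cost, which makes the two directions of the reduction match.

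## 2 Related Work

**Early Arrival.** The model is due to Ge et al. [2]; see also Zhao [4]. Ge, Zhang and Zhao [5] refine fairness within single orders for 0-1 games. Aziz, Guo and Sun [6] replace Shapley fairness by participation axioms. Zhang et al. [7] show that one mechanism solves every monotone *cost* sharing game. Lim [8] studies deferral incentives in expectation in a known game, where signed payments can implement any efficient allocation. None of these works determines which general value sharing games are solvable.

**Time-Aware Data Sharing.** Chen et al. [3] pay rewards after the collaboration closes, so irrevocability does not arise. Lemma 4.4 parallels their cumulation argument. Our hard instances lie in their class of non-negative, monotone, superadditive valuations.

**Tools from Complexity Theory.** Encoding a circuit by linear inequalities is standard [9], including with packing and covering constraints only [10]. We also use succinct instances [11] and cover-free families [12]. Our contribution is the embedding of such systems in online games.

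## 3 Problem Formulation

A *game* on a set $N$ of $n$ parties is a monotone function $v:2^N\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$. It is *superadditive* if $v(S\cup S')\ge v(S)+v(S')$ for disjoint $S,S'$. We write $S+i$ and $S-i$ for adding and removing a party, $s=|S|$, and $x^+=\max(x,0)$. For $i\in S$, let
$$m_i(S)=v(S)-v(S-i).$$
In the language of [3], this is the dual value of $i$ in the game restricted to $S$.

An *arrival sequence* $\pi$ lists distinct parties. Its last party is the *newcomer*, and $\pi^-$ is $\pi$ without her. We write $\mathbb E_S$ for the average over all orders of $S$.

A *rule* assigns a cumulative reward $r_i(\pi)$ to each party for each sequence, with $r_i(\pi)=0$ if $i$ is absent. The *increment* is $\delta_i(\pi)=r_i(\pi)-r_i(\pi^-)$. The *marginal rule* pays $m_j(S)$ to the newcomer $j$ who completes $S$, and nothing to the others. The Shapley value $\varphi_i(S)$ is $\mathbb E_S r_i$ under the marginal rule.

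An *online mechanism* assigns a rule to every game, in such a way that the rewards for an order of $S$ depend only on that order and on the restriction of $v$ to subsets of $S$.

## 4 Incentives in Online Value Sharing

The following conditions are those of [2]. Any coalition may turn out to be the final one, so they apply to all coalitions and sequences (see App. A).

- **F1 Efficiency.** $\sum_i r_i(\pi)=v(S)$ for every order $\pi$ of $S$.
- **F2 Online Individual Rationality.** $\delta_i(\pi)\ge0$.
- **F3 Incentive for Early Arrival.** $r_i(\sigma\, i\, j\,\tau)\ge r_i(\sigma\, j\, i\,\tau)$, where the sequences $\sigma,\tau$ may be empty.
- **F4 Shapley Fairness.** $\mathbb E_S r_i=\varphi_i(S)$ for all $i\in S$.

A *solution* is a rule satisfying F1–F4. A game is *solvable* if it has a solution. An online mechanism is *complete* if it solves every solvable game.

We use four lemmas, proved in App. C.1. The first restates the classical recursion for the Shapley value (see, e.g., [13]), which is used similarly in [5].

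**Lemma 4.1 (Stage Budgets).** F4 holds if and only if $s\,\mathbb E_S\delta_i=m_i(S)$ for all $i\in S\subseteq N$.

For a target $c\ge0$ and $i\in S$, define the *shortfall* $D_i^c(S)=\mathbb E_S(c-r_i)^+$.

**Lemma 4.2 (Forcing).** If $m_j(S)=0$ for all $j\in S-i$, then every solution has $r_i(\pi)\ge m_i(S)$ in every order $\pi$ of $S$.

**Lemma 4.3 (Propagation).** Every solution satisfies
$$s\,D_i^c(S)\ \ge\ c-m_i(S)+\sum_{j\in S-i}D_i^c(S-j).\tag{1}$$

**Lemma 4.4 (Cumulation).** Give each sequence $\pi$ containing $i$ a *level* $\theta_i(\pi)\ge0$ that depends only on $\pi$ with $i$ deleted. Let $y_i(\pi)$ be the largest level among the prefixes of $\pi$ that contain $i$, and $0$ if there are none. Then $y_i$ satisfies F2 and F3.

**Remark 4.5 (0-1 Games).** Suppose that $i$ is the only indispensable member of a winning coalition $S$ in a solvable 0-1 game. Lemma 4.2 gives $D_i^1(S)=0$. Since $m_i\le1$, inequality (1) carries this down to $D_i^1(\{i\})=0$, so $v(\{i\})=1$. This recovers the obstruction of [2].

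## 5 Valuations That Encode Linear Systems

A *system* has a finite set $X$ of variables and a finite set $Y$ of constraints. Each constraint $w$ has a *type* $i_w\in\{1,2\}$, a *scope* $A_w\subseteq X$ with $1\le|A_w|\le3$, and a *bound* $b_w\in\{0,1,2,3\}$. A *feasible point* is a pair $p_1,p_2:X\to\mathbb R_{\ge0}$ such that
$$p_1(a)+p_2(a)\ge1\quad(a\in X),\qquad \sum_{a\in A_w}p_{i_w}(a)\le b_w\quad(w\in Y).\tag{2}$$

The game has two *principals*, $1$ and $2$, and a set $R=R_X\sqcup R_Y\sqcup\{z,z'\}$ of *helpers*. An *encoding* consists of distinct sets $V_a\subseteq R_X$ of a common size $\kappa$, one per variable, and nonempty sets $U_w\subseteq R_Y$, one per constraint. We require:

- **A1 Separation.** $|U_w\setminus U_{w'}|\ge3$ whenever $w\ne w'$.
- **A2 Cover-Freeness.** $V_a\subseteq\bigcup_{a'\in A_w}V_{a'}$ only if $a\in A_w$.
- **A3 Majority.** $\kappa\ge6$ and $2(\kappa-1)>|R|$.

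A3 can always be arranged by adding the same $|R|+6$ new helpers to $R_X$ and to every $V_a$. Define
$$W_w=U_w\cup\bigcup_{a\in A_w}V_a,\qquad Z_w=W_w\cup\{z,z'\}.$$
We call each $Z_w$ a *top*. For a coalition $S$, we always write $T=S\cap R$ and $t=|T|$. For $T\subseteq R$, let $\widehat T=T\cup\{1,2\}$. Put
$$L=2n,\qquad M=8Ln,\qquad B=100Mn^2,\qquad \gamma_t=\frac{2\,\kappa!\,(t-\kappa)!}{(t+2)!}\quad(t\ge\kappa).$$
For $t>\kappa$, we have
$$(t+2)\gamma_t=(t-\kappa)\gamma_{t-1}\le1.\tag{3}$$

The game is
$$v(S)=B\,h(T)+f_{S\cap\{1,2\}}(T),\qquad h(T)=(t-\kappa+2)^+-\mathbf 1[T\text{ is a top}].\tag{4}$$
Here $f_\emptyset=0$, and $f_1,f_2,f_{12}$ are given below. In rows involving $w$, we write $i=i_w$ and $o=3-i_w$.

| Class | Helper set $T$ | One principal | $f_{12}$ |
|---|---|---|---|
| low | $t\le\kappa-2$ | $f_1=f_2=0$ | $0$ |
| variable | $V_a$ | $f_1=f_2=0$ | $3$ |
| test | $W_w$ | $f_i=L,\ f_o=2L$ | $2L+2+(t+2)\gamma_t b_w$ |
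| cap of $w$ | $Z_w$, or $Z_w$ minus one element | $f_i=2,\ f_o=0$ | $2$ |
| relay | any other set with $t>\kappa$ and $z,z'\notin T$ | $f_1=f_2=L$ | $L+2$ |
| plain | all remaining sets | $f_1=f_2=L$ | $2L$ |

By A1, each $T$ is assigned exactly once. All entries lie in $[0,3L]$. For either principal $i$,
$$m_i(T+i)=f_i(T),\qquad m_i(\widehat T)=f_{12}(T)-f_{3-i}(T).$$
Call $S$ *flat* if $T$ is low or a top, and *regular* otherwise.

**Lemma 5.1.** For every helper $k\in S$, we have $m_k(S)=0$ if $S$ is flat, and $m_k(S)\in[B-3L,\,2B+3L]$ if $S$ is regular. The game $v$ is monotone and superadditive.

**Remark 5.2 (Roles of the Classes).** Each principal has the target reward $2$. If both arrive right after $V_a$, they can share only $3$, so **the rule must decide how to split a shortfall between them**. Relays pass the shortfall on to larger coalitions. The top $Z_w$ forces the shortfall of principal $i_w$ to vanish at the test $W_w$, whose budget can repair only an amount proportional to $b_w$.

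## 6 Solvability of General Monotone Games

From now on, $D_i=D_i^2$. The proofs are in App. C.

**Theorem 6.1 (Embedding).** The game (4) is solvable if and only if the system (2) is feasible. Moreover, every solution yields the feasible point $p_i(a)=D_i(\widehat V_a)/\gamma_\kappa$.

### 6.1 Characterizations

**Theorem 6.2 (Complexity).** Given a Boolean circuit that maps each coalition $S$ to an integer $v(S)$ in binary, deciding whether $v$ is a solvable game is EXP-complete. Hardness holds even for superadditive games.

For 0-1 games, the criterion of [2] puts this problem in coNP. For general games, no polynomial-time test exists, by the time hierarchy theorem. Unless NP = EXP, neither solvability nor unsolvability has certificates that can be checked in polynomial time.

An unsolvable 0-1 game is exposed by at most $n+2$ coalition values. The next result rules out any analogue, with no complexity assumption.

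**Theorem 6.3 (No Small Obstructions).** For every $\ell\ge1$, there is an unsolvable superadditive game with $O(\ell)$ parties and $2^\ell+1$ distinguished coalitions with the following property. Suitably raising the value of any one of these coalitions gives a solvable superadditive game.

Hence any list of values that proves this game unsolvable must contain all of these $2^{\Omega(n)}$ coalitions.

### 6.2 Complete Mechanisms

**Theorem 6.4 (No Complete Mechanism).** For every $\ell\ge1$, there are $2^{2^\ell}$ solvable superadditive games on the same $O(\ell)$ parties such that every online mechanism solves at most one of them.

**Remark 6.5 (Strength of the Obstacle).** Theorem 6.4 places no limit on computation. It also covers randomized mechanisms, since F1–F4 are preserved by taking expectations. A mechanism that solves the whole family needs at least $2^\ell=2^{\Omega(n)}$ bits of advance information about the game.

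## 7 Example and Discussion

Without superadditivity, the failure of completeness can be seen by hand.

**Proposition 7.1.** There are two solvable games on four parties such that no online mechanism solves both.

*Proof.* Give every singleton the value $2$, and let
$$v(13)=v(23)=v(34)=2,\qquad v(24)=v(234)=3,\qquad v(12)=v(14)=4,$$
$$v(123)=v(124)=v(134)=v(1234)=5.$$
We construct a solution of $v$.

- On singletons, pairs and $\{1,2,4\}$, use the marginal rule. Marginal contributions do not increase in these subgames, so F3 holds.
- On $\{2,3,4\}$, we have $m_2=m_4=1$ and $m_3=0$. If $2$ or $4$ arrives third, pay $1$ to the other of the two. Lemma 4.1 gives F4. For F3, a swap of the first two parties inherits the inequality from the pair, and arriving third earns nothing.
- On $\{1,3,j\}$ with $j\in\{2,4\}$, let $u$ be the position of party $3$ and set $(r_1,r_3,r_j)=(2,\,3-u,\,u)$. The averages $(2,1,2)$ are the Shapley values. A delay by $3$ raises $u$ and a delay by $j$ cannot raise it, so F3 holds. After two arrivals, party $1$ holds at most $2$. Party $3$ holds $2$ if $u=1$ and $0$ otherwise. Party $j$ holds $0$ if $u=1$ and at most $2$ otherwise. So F2 holds.
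- At the fourth arrival, pay the newcomer her marginal contribution, which is $2$ for party $1$ and $0$ for the others. Lemma 4.1 gives F4. Party $1$ receives $2$ in every order. For the others, swaps among the first three positions inherit F3, and arriving last earns nothing.

Let $v'$ be $v$ with parties $1$ and $2$ exchanged. It is solvable, and it agrees with $v$ on subsets of $\{1,2,3\}$.

In any solution of $v$, Lemma 4.2 gives $r_1(3,1,2,4)\ge2$. Party $4$ adds no value there, so $r_1(3,1,2)\ge2$. Likewise, any solution of $v'$ has $r_2(3,1,2)\ge2$. In both games, $r_3(3,1,2)\ge r_3(3)=2$. An online mechanism solving both would pay at least $6$ out of $v(123)=5$. ∎

**Remark 7.2 (Why a Maximum).** The direct online analogue of the sum in [3] would use increments that depend only on the present coalition and the newcomer. No such rule solves $v$. Party $1$ needs $2$ in every order of $\{1,2,3\}$, while $r_1(3,1)=0$. She would therefore have to receive at least $2$ both when she completes this coalition and when party $2$ does. This exceeds her budget $m_1=3$ in Lemma 4.1. A running maximum pays only in the histories that need it.

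## 8 Conclusion

Solvable 0-1 games have a short description and a complete online mechanism. Solvable monotone games have neither, even under superadditivity. Irrevocable payments force choices about who falls short, and larger coalitions can tie these choices together by exponentially many linear constraints. App. B discusses the limitations of these results.

## References

[1] L. S. Shapley. A value for n-person games. *Contributions to the Theory of Games II*, 1953.

[2] Y. Ge, Y. Zhang, D. Zhao, Z. G. Tang, H. Fu, P. Lu. Incentives for early arrival in cooperative games. *AAMAS*, 2024. Extended abstract in *IJCAI*, 2025.

[3] J. Chen, K. T. N. Pham, R. H. L. Sim, A. Verma, Z. Wu, C.-S. Foo, B. K. H. Low. Incentivizing time-aware fairness in data sharing. *NeurIPS*, 2025.

[4] D. Zhao. Incentives for early arrival. *AAAI*, 2025.

[5] Y. Ge, Y. Zhang, D. Zhao. Fair incentives for early arrival in 0-1 cooperative games. arXiv:2511.11023.

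[6] H. Aziz, Y. Guo, Z. Sun. Participation incentives in online cooperative games. arXiv:2502.19791.

[7] J. Zhang, Y. Zhang, Y. Ge, D. Zhao, H. Fu, Z. G. Tang, P. Lu. Incentives for early arrival in cost sharing. arXiv:2410.18586.

[8] T. Lim. Stable allocations, unstable payment paths: The Shapley value and voluntary coalition formation. arXiv:2609.20421.

[9] D. Dobkin, R. J. Lipton, S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 1979.

[10] L. Trevisan, F. Xhafa. The parallel complexity of positive linear programming. *Parallel Processing Letters*, 1998.

[11] C. H. Papadimitriou. *Computational Complexity*, Section 20.1. Addison-Wesley, 1994.

[12] W. H. Kautz, R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 1964.

[13] Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. *Games and Economic Behavior*, 1990.

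[14] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics*, 1957.

## A Further Justification of the Setting

The definitions in [2, 5] are written for the set of parties present when arrivals stop, which an online mechanism does not know in advance. We impose them on every coalition. This is the reading under which the characterization of [2] holds.

To see this, take the unsolvable game of [5, Example 1], in which $A$ wins together with $B$ or $C$. Once the value is created, pay $2/3$ to $A$ and $1/3$ to the earlier of $B$ and $C$. This rule satisfies F1–F3, and it satisfies F4 for the grand coalition. It fails only F4 on pairs.

## B Limitations

Our results concern exact fairness. The shortfalls at the tests can be exponentially small, so we obtain no hardness for approximate versions of F4. The hard games take many distinct values, and we do not determine the complexity for a fixed number of values greater than two. If $v$ is given as a full table, the linear program in App. C.3 has quasi-polynomial size in the input, and we leave open whether polynomial time is possible.

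## C Proofs of Theorems

### C.1 Proofs of the Lemmas

**Lemma 4.1.** Conditioning on the newcomer gives, for any rule,
$$\mathbb E_S r_i=\mathbb E_S\delta_i+\frac1s\sum_{j\in S-i}\mathbb E_{S-j}\,r_i .$$
So the families $(\mathbb E_S r_i)_{S\ni i}$ and $(\mathbb E_S\delta_i)_{S\ni i}$ determine each other. For the marginal rule they equal $\varphi_i(S)$ and $m_i(S)/s$. ∎

**Lemma 4.2.** By Lemma 4.1 and F2, every $j\ne i$ has $\delta_j(\pi)=0$ in every order of $S$. By F1, party $i$ receives $m_i(S)$ when she is last. By F3, she receives at least as much in any earlier position. ∎

**Lemma 4.3.** By F2, $(c-r_i(\pi))^+\ge(c-r_i(\pi^-))^+-\delta_i(\pi)$. Average over the orders of $S$ and multiply by $s$. The case where $i$ is last contributes $c$, and the case where $j\neq i$ is last contributes $D_i^c(S-j)$. By Lemma 4.1, the increments contribute $-m_i(S)$. ∎

**Lemma 4.4.** F2 is immediate. Deleting $i$ from the prefixes of $\sigma ji\tau$ that contain her gives the sequences $\sigma j\tau'$, where $\tau'$ is a prefix of $\tau$. For $\sigma ij\tau$, we get the same sequences and also $\sigma$. The second maximum is therefore at least the first. ∎

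**Lemma 5.1.** If $T$ is low or a top, removing a helper changes neither $h$ nor $f$. Otherwise $h$ drops by $1$ or $2$, and $f$ changes by at most $3L$. The table also gives $0\le f_1,f_2\le f_{12}$, so $v$ is monotone. By A3, one of any two disjoint coalitions has a low helper set and hence value $0$. Superadditivity then follows from monotonicity. ∎

### C.2 Proof of Theorem 6.1

For a pair $p_1,p_2$, write $P_i(T)=\sum_{a:V_a\subseteq T}p_i(a)$. Both directions use the following facts.

- **(a)** By A2, $P_i(W_w)=\sum_{a\in A_w}p_i(a)$.
- **(b)** By A1, every $T\subsetneq W_w$ with $t>\kappa$ is a relay.
- **(c)** Each $V_a\subseteq T$ lies in $T-k$ for exactly $t-\kappa$ choices of $k\in T$. So by (3), for $t>\kappa$,
$$\sum_{k\in T}\gamma_{t-1}P_i(T-k)=(t+2)\gamma_tP_i(T).$$

#### From a solution to a feasible point

Let $r$ be a solution, and put $p_i(a)=D_i(\widehat V_a)/\gamma_\kappa$.

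In a fraction $\gamma_\kappa$ of the orders of $\widehat V_a$, the principals are the last two parties. The helpers then hold at least $v(V_a)$, by F1 and F2. So $r_1+r_2\le3$, and $(2-r_1)^++(2-r_2)^+\ge1$. This proves $p_1(a)+p_2(a)\ge1$.

Fix a constraint $w$ and let $i=i_w$. At $\widehat Z_w$, we have $m_i=2$ and all other marginal contributions vanish. Lemma 4.2 gives $D_i(\widehat Z_w)=0$. Apply (1) at $\widehat Z_w$ and then at $\widehat Z_w-z'$, where also $m_i=2$. This yields $D_i(\widehat W_w)=0$.

Next, we claim that $D_i(\widehat T)\ge\gamma_tP_i(T)$ for all $T\subsetneq W_w$ with $t\ge\kappa$. For $t=\kappa$, this holds by definition if $T$ is a variable set, and because $P_i(T)=0$ otherwise. For $t>\kappa$, fact (b) gives $m_i(\widehat T)=2$, and the claim follows by induction from (1) and (c).

Finally, apply (1) and (c) at $\widehat W_w$, with $t=|W_w|$ and $m_i=2+(t+2)\gamma_tb_w$:
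$$0=(t+2)D_i(\widehat W_w)\ge(t+2)\gamma_t\big(P_i(W_w)-b_w\big).$$
By (a), constraint $w$ holds.

#### From a feasible point to a solution

Let $p$ be feasible. By lowering its entries, we may assume that $p_1(a)+p_2(a)=1$ for all $a$. We first define the principals' rewards and then give the remainder to the helpers.

**Step 1: Base rewards.** Each principal $i$ receives a base reward $y_i$ from Lemma 4.4, with levels in $[0,2]$ chosen by induction on $|S|$. For $S\ni i$, put $d_i(S)=2-\mathbb E_Sy_i$. Thus $d_i(S)=0$ means that $y_i=2$ in every order of $S$. Define
$$\operatorname{cost}_i(S)=s\,\mathbb E_S\big[y_i(\pi)-y_i(\pi^-)\big]=2+\sum_{j\in S-i}d_i(S-j)-s\,d_i(S).\tag{5}$$

*If $S$ is not of the form $\widehat V_a$*, use one level for all orders of $S$. Let $\theta_i(S)$ be the largest $\theta\in[0,2]$ for which the cost is at most $m_i(S)$. As a function of $\theta$, the cost is $s\,\mathbb E_S(\theta-y_i(\pi^-))^+$. This is continuous and nondecreasing, vanishes at $0$, and is at least $\theta$ because of the orders in which $i$ is last. So either $\theta_i(S)=2$ and $d_i(S)=0$, or the cost equals $m_i(S)$. In both cases,
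$$\theta_i(S)\le m_i(S),\qquad s\,d_i(S)=\Big(2-m_i(S)+\sum_{j\in S-i}d_i(S-j)\Big)^+.\tag{6}$$
Since $d_i\le2$ and $L\ge2s$, it follows that
$$m_i(S)\ge L\ \Longrightarrow\ d_i(S)=0.\tag{7}$$

*If $S=\widehat V_a$*, let the level be $2-p_i(a)$ when the last party other than $i$ is the other principal, and $2$ otherwise. There are three kinds of orders.

- If $i$ precedes the last helper, she was present when the helper set had size $\kappa-1$ and was plain. Then $y_i=2$ already, by (7).
- If $i$ is last and directly follows a helper, then $y_i=2$.
- If the principals are the last two parties, then $y_i=2-p_i(a)$, because $\theta_i(V_a+i)=0$ by (6).

Hence $d_i(\widehat V_a)=\gamma_\kappa p_i(a)$. Also, $d_i(V_a+i)=2/(\kappa+1)$ by (6) and (7). So (5) and (7) give
$$\operatorname{cost}_i(\widehat V_a)\le2+\frac{2}{\kappa+1}\le3=m_i(\widehat V_a).$$

**Step 2: No shortfall remains at the caps.** Fix $w$ and let $i=i_w$. We show that
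$$d_i(S)=0\quad\text{whenever } i\in S\text{ and }T\text{ is a cap of }w.\tag{8}$$

First, $d_i(\widehat T)=\gamma_tP_i(T)$ for all $T\subsetneq W_w$ with $t\ge\kappa$. For $t=\kappa$, the set $T$ is a variable set or is plain, and Step 1 applies. For a relay, $d_i(T+i)=0$ by (7), so (6) and (c) give the induction step.

At the test, $d_i(W_w+i)=0$ by (7). The same computation and feasibility give
$$d_i(\widehat W_w)=\gamma_{|W_w|}\big(P_i(W_w)-b_w\big)^+=0 .$$

Any set other than $W_w$ obtained by deleting two elements of $Z_w$ contains $z$ or $z'$. It is too small to be a cap of $w$, and by A1 it is not contained in another top. It is therefore plain, and (7) applies. At the caps of $w$, we have $m_i=2$ whether or not the other principal is present. Induction on $|S|$ in (6) now proves (8).

**Step 3: Bonuses.** The unused budget $e_i(S)=m_i(S)-\operatorname{cost}_i(S)$ lies in $[0,3L]$. It vanishes when $S$ is flat. Indeed, either $m_i(S)=0$, or $T=Z_w$ and $i=i_w$, in which case the cost is $2$ by (5) and (8).

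At a regular $S$, pay each principal $i\in S$ a bonus of $e_i(S)/t$ whenever the newcomer is a helper. Her reward $r_i$ is $y_i$ plus all her bonuses so far. Then $s\,\mathbb E_S\delta_i=m_i(S)$ for every $S\ni i$.

Let $q(\pi)=\delta_1(\pi)+\delta_2(\pi)$, which lies in $[0,8L]$. For an order $\pi$ of $S$ with newcomer $j$, we claim that
$$q(\pi)\le m_j(S)\ \text{ if } j \text{ is a principal},\qquad q(\pi)=m_j(S)\ \text{ if } S\text{ is flat}.\tag{9}$$

Let $j$ be a principal, so that no bonus is paid. If $S=\widehat V_a$, Step 1 gives $q\in\{2,3\}$, while $m_j(S)=3$. Otherwise $j$ receives $\theta_j(S)\le m_j(S)$, and the other principal $i$, if present, gains nothing. To see this, note that her level is $0$ if $T$ is low or is a cap of a constraint of type $j$. In every remaining case, $d_i(T+i)=0$ by (7) or (8), so her base reward is already $2$.

Now let $S$ be flat. If $T$ is low, both sides are $0$. If $T=Z_w$, principal $i_w$ receives $2$ on her own arrival and nothing on any other, by (8). The other principal has level $0$. This proves (9).

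**Step 4: The helpers' rewards.** At a flat $S$, helpers receive nothing. At a regular $S$ with newcomer $j$, the increments are as follows.

- If $j$ is a principal, each helper receives $(m_j(S)-q(\pi))/t$.
- If $j$ is a helper, she receives $M(n-s)$, and each $k\in T-j$ receives $Mn-q(\pi)/(t-1)+G_{jk}$.

Here $G$ is a non-negative $T\times T$ matrix with zero diagonal that depends only on $S$. The increments add up to $m_j(S)$ if row $j$ of $G$ sums to
$$\alpha_j=m_j(S)-M(n-s)-(t-1)Mn .$$
The identity $s\,\mathbb E_S\delta_k=m_k(S)$ holds if column $k$ sums to
$$\beta_k=m_k(S)-\sum_{j\in S}\mathbb E_S\big[\delta_k^0\mid j\text{ is last}\big],$$
where $\delta_k^0\in[0,Mn]$ is the increment without the term from $G$. By Lemma 5.1, all $\alpha_j$ and $\beta_k$ lie in $[0.9B,\,2.1B]$.

The row and column totals agree. To see this, take $s$ times the expected total of all increments at $S$, omitting $G$. Counted by newcomer, it is $\sum_{j\in S}m_j(S)-\sum_j\alpha_j$. Counted by recipient, it is $\sum_{j\in S}m_j(S)-\sum_k\beta_k$.

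We now use the supply–demand theorem [14]. Given non-negative row and column sums with equal totals, a non-negative matrix supported on prescribed entries exists if every set of rows has total at most that of the columns available to it. Two or more rows can use every column. For a single row, $t\ge\kappa-1\ge5$ gives
$$\alpha_j\le2.1B<3.6B\le\sum_{k\ne j}\beta_k.$$
So $G$ exists.

**Step 5: Verification.**

- **F1 Efficiency.** The increments add up to the newcomer's marginal contribution, by (9) at flat coalitions and by Step 4 at regular ones.

- **F2 Online Individual Rationality.** Base increments and bonuses are non-negative. So are the helpers' increments, by (9) and $q\le8L\le M$.

- **F3 Early Arrival, for principals.** The base reward satisfies F3 by Lemma 4.4. In $\sigma ij\tau$, principal $i$ collects every bonus that she collects in $\sigma ji\tau$.

- **F3 Early Arrival, for helpers.** Compare $\sigma kj\tau$ with $\sigma jk\tau$ for a helper $k$. Let $S$ be the set of parties in $\sigma kj$, and let
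$$\Gamma=\delta_k(\sigma k)+\delta_k(\sigma kj)-\delta_k(\sigma jk).$$
At each later step, the two sequences have the same coalition and the same newcomer. So the increments of $k$ differ only through $q$, and by at most $8Ln=M$ in total. It suffices to show that $\Gamma\ge M$, or that $\Gamma=0$ and all later values of $q$ agree.

  1. If $S$ and $S-j$ are regular, then $\Gamma\ge M(n-s+1)-M(n-s)=M$.
  2. If $S$ is regular and $S-j$ is flat, then $j$ is a helper. Hence $\Gamma\ge Mn-8L-M(n-s)\ge M$.
  3. If $S$ is flat and $S-j$ is regular, then $\Gamma=M(n-s+1)\ge M$.
  4. If both are flat, then $\Gamma=0$. Either $T$ is low, or $T=Z_w$ and $j$ is a principal.

  In case 4, the base rewards after $\sigma kj$ and $\sigma jk$ agree. If $T$ is low, they are $0$. If $T=Z_w$, principal $i_w$ holds $2$ if she is present. The other principal has level $0$ at all caps of $w$, so she keeps her base reward from $\sigma$.

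  The later levels also agree. They depend only on the coalition, except at some $\widehat V_a$. Such a coalition can occur later only if $T$ is low. A helper from $\tau$ has then arrived, so the last party other than a given principal lies in $\tau$ and is the same in both sequences. Bonuses depend only on the coalition and the newcomer. Thus all later values of $q$ agree.

- **F4 Shapley Fairness.** The condition of Lemma 4.1 holds for principals by Step 3. It holds for helpers by Step 4 at regular coalitions and by Lemma 5.1 at flat ones. ∎

### C.3 Proof of Theorem 6.2

**Membership.** Evaluate $v$ on all coalitions and check that it is a game. Conditions F1–F4 form a linear system in the numbers $r_i(\pi)$, with $2^{O(n\log n)}$ variables and constraints. Linear programming decides its feasibility in exponential time.

**Hardness.** We reduce from Succinct Circuit Value, which is EXP-complete [11]. The input is a small circuit describing a large one whose gates are named by $\ell$-bit strings. Given a name, the small circuit returns the kind of that gate and its predecessors. The question is whether the output gate is true. After local substitutions, we may assume that every gate is a constant or a NAND of one or two earlier gates.

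Take one variable per gate, and the following constraints:

- $p_2(g)\le0$ if $g$ is a true constant or the output gate;
- $p_1(g)\le0$ if $g$ is a false constant;
- for a NAND gate $g$ with predecessor set $A$,
$$p_2(g)+p_2(a)\le1\quad(a\in A),\qquad p_1(g)+\sum_{a\in A}p_1(a)\le|A|.$$

If the output is true, a feasible point is given by $(p_1,p_2)=(1,0)$ on true gates and $(0,1)$ on false gates.

Conversely, let $p$ be feasible. We show by induction that true gates have $p_2=0$ and false gates have $p_1=0$. This is clear for constants. If a NAND gate $g$ has a false predecessor $a$, then $p_2(a)\ge1$, so $p_2(g)=0$. If all its predecessors are true, each has $p_1\ge1$, so $p_1(g)=0$. The output gate has $p_2=0$ and hence $p_1\ge1$, so it is true.

Each gate has at most four constraints, so constraints can be named by $(\ell+2)$-bit strings. Let $R_X=[\ell]^3\times\{0,1\}^3$ and $R_Y=[\ell+2]\times\{0,1\}\times[3]$. Define
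$$V_a=\{(I,a_I):I\in[\ell]^3\},\qquad U_w=\{(u,w_u,e):u\in[\ell+2],\ e\in[3]\},$$
where $a_I$ lists the bits of $a$ at the three positions in $I$. A1 is immediate. For A2, let $a\notin A_w$. Choose $I$ to contain, for each member of $A_w$, a position where it differs from $a$. Then $(I,a_I)$ is not covered. After padding for A3, there are $O(\ell^3)$ parties.

The class of a set $T$ can be found in polynomial time. Read off the only possible variable name from $T\cap R_X$, and the only possible constraint name from $T\cap R_Y$. The latter survives the loss of one element. Then rebuild $V_a$, $W_w$ and $Z_w$ using the small circuit, and compare them with $T$.

So the integer-valued game $n!\,v$ has a circuit that can be constructed in polynomial time. Scaling preserves solvability. Lemma 5.1 and Theorem 6.1 complete the proof. ∎

### C.4 Proof of Theorem 6.3

Let $J=2^\ell$. Take variables $1,\dots,J$ and constraints $0,\dots,J$. Constraint $w$ has scope $A_w=\{w,w+1\}\cap[J]$ and bound $|A_w|-1$. Its type is $1$ if $w$ is even and $2$ otherwise.

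Each variable occurs in exactly two constraints, which have opposite types. Adding all constraints gives
$$J\le\sum_a\big(p_1(a)+p_2(a)\big)\le J-1,$$
so the system is infeasible.

Now raise the bound of one constraint $w^*$ by $1$. For $a\le w^*$, set $p_i(a)=1$ for the type $i$ of constraint $a$. For $a>w^*$, do so for the type of constraint $a-1$. Set all other entries to $0$. Every constraint other than $w^*$ then has a variable contributing $0$, so this point is feasible. In the game, only the value of $\widehat W_{w^*}$ has changed.

For the encoding, let $V_a=\{(a\bmod2,\ u,\ (a-1)_u):u\in[\ell]\}$, where $(a-1)_u$ is the $u$-th bit of $a-1$. A scope contains at most one variable of each parity, so A2 holds. Define $U_w$ as in App. C.3 and pad for A3. This uses $O(\ell)$ parties, and Theorem 6.1 applies. ∎

### C.5 Proof of Theorem 6.4

Let $X=\{0,1\}^\ell$. For each map $\lambda:X\to\{1,2\}$, take the system with the constraints $p_{\lambda(a)}(a)\le0$ for $a\in X$. It is feasible, since the other entry of each variable can be $1$.

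Use the same encoding for all $\lambda$, with $V_a=\{(u,a_u):u\in[\ell]\}$, the sets $U_w$ as in App. C.3, and padding for A3. By Lemma 5.1 and Theorem 6.1, we obtain $2^{2^\ell}$ solvable superadditive games $v_\lambda$ on $O(\ell)$ parties.

Types affect only tests and caps, so all these games agree on subsets of $R_X\cup\{1,2\}$. An online mechanism therefore produces the same numbers $p_i(a)=D_i(\widehat V_a)/\gamma_\kappa$ in all of them. Suppose that it solves both $v_\lambda$ and $v_{\lambda'}$, where $\lambda(a)\ne\lambda'(a)$ for some $a$. By Theorem 6.1, these numbers are feasible for both systems. Then $p_1(a)=p_2(a)=0$, which contradicts $p_1(a)+p_2(a)\ge1$. ∎
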